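# How large must the test set be to tune Lasso? Sharp bounds from the perspective of generalization ability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasso has a single tuning parameter, so choosing it on a test set is usually thought to cost almost nothing. Xu, Hong and Fisher (2016) claim that when the dimension $p$ exceeds the training size $n_t$, the tuned estimator is consistent once both samples are large compared with $\ln p$. We determine the worst-case test size that is needed, for linear models with Gaussian noise and sub-Gaussian regressors whose correlation matrix has eigenvalues bounded below. If $p$ is below a small multiple of $n_t$, a bounded test set suffices. If $p$ is above a large multiple of $n_t$, the required size is of exact order $n_t\ln(p/n_t)$. Below that size, the penalty alone can fit nearly all of the noise in the test set. The same happens under $K$-fold cross-validation with $p$ proportional to the sample size and a covariance matrix of bounded condition number. On pure noise, the minimal cross-validated error can be arbitrarily close to zero, while the selected estimator is arbitrarily far from the truth.

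## 1. Introduction

In applications, the penalty of the Lasso (Tibshirani, 1996) is nearly always chosen by out-of-sample fit. Consider the linear model $Y=X\beta+u$. On a training set $(Y_t,X_t)$ of size $n_t$, Lasso computes

$$
b_\lambda=\operatorname*{argmin}_{b\in\mathbb R^p}\ \frac1{n_t}\|Y_t-X_tb\|_2^2+\lambda\|b\|_1 . \tag{1}
$$

The selected penalty $\hat\lambda$ minimizes the error on a test set of size $n_s$. This is sound if the test error is close to the population error along the whole path $\{b_\lambda\}$.

Xu, Hong and Fisher (2016), henceforth XHF, analyse the procedure with Vapnik–Chervonenkis (VC) theory and place no restriction on the number of penalties compared. Write $\tilde n=\min\{n_t,n_s\}$. They assert $\mathcal L_2$-consistency if $p/\tilde n\to0$ (their Theorem 3). For $p>n_t$ they assert it if $\ln p/\tilde n\to0$ and a restricted eigenvalue condition holds (their Theorem 4 and Corollary 4). They also raise the question of how the data should be divided between estimation and validation.

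Other guarantees restrict the search or assume that the path is regular. Chetverikov, Liao and Chernozhukov (2021) use a grid of logarithmic size. Homrighausen and McDonald (2017) bound the penalty from below or the $\mathcal L_1$ norm from above. Feng and Simon (2020) show that each tuning parameter costs about as much as one model parameter, under a Lipschitz condition on the path.

In this paper we find the cost of the unrestricted search. For $p\le cn_t$, the Lasso path behaves like a class of bounded VC dimension, and the test set need not grow with $p$ (Theorem 1). For $p\ge Cn_t$, one can bound its complexity by that of all $n_t$-sparse vectors, which is of order $n_t\ln(p/n_t)$. Our main result is that this crude bound is attained (Theorem 2 and Corollary 1). Thus the test set may have to be larger than the training set. Cross-validation does not remove the problem (Theorem 3). In particular, the high-dimensional consistency claims of XHF are false without a restriction on the search.

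Section 2 defines the errors and the required test size. Section 3 states the results and relates them to earlier work. Section 4 constructs the data-generating process (DGP) behind the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2. Generalization ability and the choice of the penalty

### 2.1. In-sample and out-of-sample fit

The training, test and population errors of a vector $b$ are

$$
\mathcal R_t(b)=\frac{\|Y_t-X_tb\|_2^2}{n_t},\qquad
\mathcal R_s(b)=\frac{\|Y_s-X_sb\|_2^2}{n_s},\qquad
\mathcal R(b)=\mathbb E(y-x^Tb)^2 .
$$

Under **validation**, $\hat\lambda$ minimizes $\mathcal R_s(b_\lambda)$ over $\lambda\ge0$, where $b_0=\lim_{\lambda\downarrow0}b_\lambda$.

Under **$K$-fold cross-validation**, $n$ observations are split into $K$ equal folds. The estimator $b^f_\lambda$ is computed from the $n_t=n(K-1)/K$ observations outside fold $f$. The average of the $K$ test errors is $\mathrm{CV}(\lambda)$, and $\hat\lambda$ minimizes it. The Lasso refitted on all $n$ observations is $b_\lambda^{\rm all}$.

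XHF propose $GR^2=R_s^2\times R_t^2$, the product of the test and training coefficients of determination, as a check on overfitting. We write $GR_f^2(\lambda)$ for its value at $b^f_\lambda$.

### 2.2. The required test size

**Definition 1.** For a class of models, $N^*(n_t,p)$ is the least integer such that, for every $n_s\ge N^*(n_t,p)$ and every model in the class, validation gives

$$
\mathbb P\Big\{\mathcal R(b_{\hat\lambda})\le2\min_\lambda\mathcal R(b_\lambda)\Big\}\ge\frac34 .
$$

The benchmark is the best point on the same path. So $N^*$ measures only the cost of tuning.

## 3. Generalization ability and inconsistency of validated Lasso

### Assumptions

The observations are i.i.d. copies of $(x,y)$. Let $\Sigma=\mathbb E\,xx^T$ and $\|b\|_\Sigma^2=b^T\Sigma b$.

- **B1.** $y=x^T\beta+u$, where $u\sim N(0,1)$ is independent of $x$ and $\|\beta\|_\Sigma\le1$.
- **B2.** $x$ has mean zero and a density. The matrix $\Sigma$ has unit diagonal, and $\Sigma\succeq I/2$.
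- **B3.** $\|x^Tb\|_{\psi_2}\le L\|b\|_\Sigma$ for all $b$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

These conditions imply assumptions A1–A4 of XHF. For fixed sparsity and $\ln p=o(\tilde n)$, they also imply the restricted eigenvalue condition of Bickel, Ritov and Tsybakov (2009) with probability tending to one (Rudelson and Zhou, 2013).

By B1, $\mathcal R(b)=1+\|b-\beta\|_\Sigma^2$. By B2, almost surely the solution of (1) is unique for all $\lambda>0$, is continuous and piecewise linear in $\lambda$, and has at most $n_t$ non-zero entries (Tibshirani, 2013).

We begin with a VC-type inequality for the path.

**Theorem 1.** *Under B1–B3 there are $c,C>0$, depending only on $L$, with the following property. Put*

$$
h=\begin{cases}1,&p\le cn_t,\\ n_t\ln(e+p/n_t),&p>cn_t.\end{cases}
$$

*For every $z>0$, with probability at least $1-2e^{-z}-2e^{-cn_t}$,*

$$
\sup_{\lambda\ge0}\left|\sqrt{\frac{\mathcal R_s(b_\lambda)}{\mathcal R(b_\lambda)}}-1\right|\le C\sqrt{\frac{h+z}{n_s}} . \tag{2}
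$$

For $p\le cn_t$, validation is therefore consistent whenever some sequence of penalties is consistent and $\tilde n\to\infty$. Under B1–B3, the requirement $p/n_s\to0$ of XHF can be dropped.

The second value of $h$ uses only the sparsity of $b_\lambda$ and ignores that the path is a curve. The next theorem shows that it cannot be improved. Let $\mathcal B$ be the set of vectors with $\|\beta\|_2\le1$ that are supported on the first $\lfloor p/2\rfloor$ coordinates.

**Theorem 2.** *Let $0<\varepsilon\le1/10$. There are $L,C,n_0$, depending only on $\varepsilon$, such that the following holds whenever*

$$
n_t\ge n_0,\qquad p\ge Cn_t,\qquad \varepsilon n_t\le n_s\le C^{-1}n_t\ln(p/n_t).
$$

*There is a law of $x$ satisfying B2–B3 with $\Sigma\succeq(1-\varepsilon)I$, and a non-random set $\Lambda$ of at most $e^{Cn_s}$ penalties, such that in model B1, for each $\beta\in\mathcal B$, with probability at least $1-\varepsilon$:*

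1. *$\min_{\lambda\in\Lambda}\mathcal R_s(b_\lambda)\le\varepsilon$;*
2. *every $\lambda\ge0$ with $\mathcal R_s(b_\lambda)\le1/8$ satisfies $\|b_\lambda-\beta\|_2\ge1/\varepsilon$.*

*In particular, $\|b_{\hat\lambda}-\beta\|_2\ge1/\varepsilon$.*

No predictor has population error below one, yet the reported test error is at most $\varepsilon$. The choice $\beta=0$ is allowed. In that case the path starts at the true parameter, and validation rejects it.

**Corollary 1.** *Consider the class B1–B3 with $L$ above an absolute constant. There are $c,C>0$, depending only on $L$, such that for all large $n_t$,*

$$
\begin{aligned}
N^*(n_t,p)&\le C&&\text{if }p\le cn_t,\\
c\,n_t\ln(p/n_t)\le N^*(n_t,p)&\le C\,n_t\ln(p/n_t)&&\text{if }p\ge Cn_t .
\end{aligned}
$$

Cross-validation might be expected to resist this effect, since one penalty must serve $K$ different paths. It does not.

**Theorem 3.** *Let $K\ge2$ and $0<\varepsilon\le1/(40K)$. There are $L,C,n_0$, depending only on $K$ and $\varepsilon$, such that the following holds for every multiple $n\ge n_0$ of $K$ and every $p\ge Cn$. There is a law of $x$ satisfying B2–B3, with $(1-\varepsilon)I\preceq\Sigma\preceq CI$, such that in model B1, for each $\beta\in\mathcal B$, with probability at least $1-\varepsilon$:*

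1. *$\min_\lambda\mathrm{CV}(\lambda)\le\varepsilon$;*
2. *every $\lambda\ge0$ with $\mathrm{CV}(\lambda)\le1/(32K)$ satisfies, for every fold $f$,*

$$
\|b^f_\lambda-\beta\|_2\ge1/\varepsilon,\qquad
\|b^{\rm all}_\lambda-\beta\|_2\ge1/\varepsilon,\qquad
GR_f^2(\lambda)\ge1-10K\,\mathrm{CV}(\lambda).
$$

Thus $GR^2$ can be arbitrarily close to one in every fold when $y$ is independent of $x$.

### Connection to previous work

Take $\beta=(1,0,\dots,0)^T$ and $p$ proportional to the sample size. Theorems 2 and 3 then contradict the consistency statements in Theorem 4 and Corollary 4 of XHF, with the restricted eigenvalue condition understood as in Bickel et al. (2009). The argument of XHF bounds $\|b_{\hat\lambda}\|_1$ by a quantity said to converge to $\|\beta\|_1=1$. In our example $\|b_{\hat\lambda}\|_1\ge1/\varepsilon-1$.

The algorithm of XHF increases $\lambda$ in steps of unspecified size. By continuity of the path, our conclusions apply to every sufficiently small step. For a fixed grid $\Lambda$, the proof of Theorem 1 gives the familiar bound (2) with $h=\ln|\Lambda|$. Theorem 2 shows that the resulting condition, that $\ln|\Lambda|$ be small relative to $n_s$, is sharp for Lasso up to a constant factor. Theorem 3 shows that the restriction on the grid in Chetverikov et al. (2021) cannot simply be removed.

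The closest constructions are deterministic. Mairal and Yu (2012) give a Lasso path with exponentially many pieces, as Gärtner, Jaggi and Maria (2012) do for support vector machines. Sharma (2026) uses the Mairal–Yu path with specially chosen test observations to prove that exact tuning is NP-hard. Balcan, Nguyen and Sharma (2023) show that tuning the elastic net across instances has pseudo-dimension of order $p$, where each instance has its own training set.

A long path does not by itself cause overfitting: the first case of Theorem 1 holds however many pieces there are. Our lower bound needs exponentially many *well-separated predictors* on the path of one random training set. The test set must come from the same population, and the noise is not ours to choose. We know of no earlier lower bound for Lasso tuning in this setting that grows like the training size.

The proof borrows several ideas. Lemma 1 is in the spirit of deformed products of polytopes (Amenta and Ziegler, 1999) and of bit extraction (Bartlett, Maiorov and Meir, 1998). Lemma 2 uses the codebook of sparse regression codes (Venkataramanan, Joseph and Tatikonda, 2014), and it strengthens a second-moment bound by concentration, as in Frieze (1990). The first case of Theorem 1 is related to the short approximate paths of Mairal and Yu (2012).

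## 4. The data-generating process

We treat both procedures together. There are $n$ observations and $K$ training sets of size $n_t$. The value $K=1$ denotes validation, with $n=n_t+n_s$.

Fix $\eta\in(0,1/100]$ and a small $\gamma>0$. With a constant $C_1=C_1(K,\eta)$ chosen in the proof, put

$$
k=\Big\lfloor\frac{\eta n_t}{200K^2}\Big\rfloor,\quad
q=\lceil\gamma^{-C_1n/n_t}\rceil,\quad
N=100n_t,\quad \nu=\gamma^6,\quad \nu_0=\frac1{\gamma^2n_t}.
$$

Assume $p\ge4qn_t$. Divide the regressors into a *signal* block, a *switch* block of size $8qk$, and a *slack* block of size $N$. For small $\gamma$, the signal block contains at least $p/2$ coordinates.

Write $[k]=\{1,\dots,k\}$. Switch coordinates are indexed by

$$
(\ell,m,j,\sigma)\in[k]\times\{1,2\}\times[q]\times\{\pm1\}^2 .
$$

Let $A_0$ be the $2k\times8qk$ matrix whose row $(\ell,m)$ is the indicator of the $4q$ coordinates that begin with $(\ell,m)$. After an arbitrarily small change in $A_0$, one scalar can select any word $a\in[q]^k$.

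**Lemma 1.** *For every $\kappa>0$ there are a matrix $A$ with $\|A-A_0\|_{\rm op}\le\kappa$, a vector $\phi\in\mathbb R^{8qk}$, and numbers $\theta_a>0$, $a\in[q]^k$, with the following property. Take any word $a$, any signs $s_\ell=(s_{\ell1},s_{\ell2})\in\{\pm1\}^2$ for $\ell\in[k]$, and any $\theta$ with $\theta_a/n\le|\theta|\le n\theta_a$. Put $s_0=(\operatorname{sign}\theta,\operatorname{sign}\theta)$. Then, for some $w\in\mathbb R^{2k}$, the vector $A^Tw+\theta\phi$ equals $s_{\ell m}$ at each of the $2k$ active coordinates*

$$
(\ell,\ m,\ a_\ell,\ s_{\ell m}s_{\ell-1}),
$$

*and has absolute value less than one elsewhere.*

The vector in the lemma will be a subgradient of the $\mathcal L_1$ norm. Arbitrary signs and a wide range of $\theta$ are needed because the noise determines both, and does so differently in each fold.

Each observation is independently assigned one of four types. The variables $g,g',g^0,\zeta,\zeta_0,\chi$ below are independent and standard Gaussian, of the appropriate dimensions.

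| Type | Probability | Signal block | Switch block | Slack block |
|---|---|---|---|---|
| plain | $1-3\eta$ | $0$ | $\gamma g$ | $\gamma g'$ |
| full | $\eta$ | $\eta^{-1/2}g^0$ | $Dg$ | $D'g'$ |
| control | $\eta$ | $0$ | $\nu A^T\zeta$ | $\nu_0\zeta_0\mathbf 1$ |
| clock | $\eta$ | $0$ | $\delta\chi\phi$ | $0$ |

Here $\eta D^2=1-(1-3\eta)\gamma^2-\eta\nu^2$, and $D'$ is defined in the same way with $\nu_0$. Let $\Sigma$ be the covariance of this mixture when $A=A_0$ and $\delta=0$. It has unit diagonal and is the identity on the signal block. For small $\gamma$ and large $n_t$,

$$
(1-2\gamma^2)I\preceq\Sigma\preceq qI .
$$

Two small changes give the final law. First, add independent $N(0,\varsigma^2I)$ noise to $x$, and call the resulting covariance $\Sigma'$. We choose $\kappa$, then $\delta$, then $\varsigma$ so small that $\|\Sigma'-\Sigma\|_{\rm op}\le1/(4n^2)$. Second, with probability $n^{-2}$, replace $x$ by a centred Gaussian vector with covariance $\Sigma+(n^2-1)(\Sigma-\Sigma')$.

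The final law has covariance exactly $\Sigma$. It is a mixture of five non-degenerate centred Gaussians, each with covariance at most $(2/\eta)\Sigma$. Hence B2 and B3 hold, with $L$ an absolute multiple of $\eta^{-1/2}$.

**Proposition 1.** *Fix $K$ and $\eta$. There is $C=C(K,\eta)$ such that, for all small $\gamma$ and all $n_t\ge n_0(K,\eta,\gamma)$, the numbers $\kappa,\delta,\varsigma$ can be chosen so that the following holds. Put $\lambda_a=2\delta/(n_t\theta_a)$. For each $\beta\in\mathcal B$, with probability at least $1-C\gamma$:*

*(a) there is one word $a$ such that, on the whole sample, $\|Y-Xb^f_{\lambda_a}\|_2^2\le8\eta n$ for every $f\in[K]$;*

*(b) every $b$ with at most $2n_t$ non-zero entries satisfies*

$$
\|X_{\rm plain}(b-\beta)\|_2\le C\gamma\sqrt{n\ln(1/\gamma)}\ \|b-\beta\|_2 .
$$

The mechanism is as follows. At very small penalties, the control rows fix the values of $2k$ switch coefficients but leave their positions free. The clock rows make the positions depend on $\lambda$. As $\lambda$ varies, the positions run through all $q^k$ words. When $k\ln q$ is a large multiple of $n$, some word nearly reproduces the responses on all plain and full rows, including the test rows. The slack block absorbs the remaining training residual on those rows.

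## 5. Conclusion

The cost of tuning Lasso changes abruptly when $p$ is of the order of $n_t$. Below that range, the test set can be much smaller than XHF require. Above it, their condition on $\ln p$ must be replaced by one on $n_t\ln(p/n_t)$. Limiting the set of penalties therefore has a statistical role as well as a computational one.

The lower bounds are worst-case results. They use extremely small penalties and a finely structured law, and we do not suggest that the effect is common on ordinary grids. The regressors are standardized in the population; we do not treat an intercept or rescaling by sample variances. We also leave open the range $cn_t<p<Cn_t$ and the case of exactly Gaussian regressors.

## Appendix

Unmarked norms are Euclidean or operator norms. The Gaussian width of a set is $\mathrm w(\mathcal T)=\mathbb E\sup_{d\in\mathcal T}g^Td$. Besides the Sudakov–Fernique and Paley–Zygmund inequalities, we use four known facts.

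**F1** (Liaw et al., 2017; Vershynin, 2018, §9.1). Let $W$ have $n'$ independent isotropic rows with sub-Gaussian norm at most $L$, and let $\mathcal T$ be a set of unit vectors. With probability at least $1-2e^{-z}$,

$$
\sup_{d\in\mathcal T}\big|\|Wd\|-\sqrt{n'}\big|\le CL^2\big(\mathrm w(\mathcal T)+\sqrt z\big).
$$

**F2** (Gaussian concentration). A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $z$ with probability at most $e^{-z^2/2}$, and likewise for the lower tail. The singular values of a standard Gaussian $n'\times n''$ matrix, $n'\ge n''$, lie within $\sqrt{n''}+z$ of $\sqrt{n'}$ with probability at least $1-2e^{-z^2/2}$.

**F3** (Gordon, 1988). For a standard Gaussian $n'\times N$ matrix $G$ and a set $\mathcal T$ of unit vectors,

$$
\mathbb E\inf_{d\in\mathcal T}\|Gd\|\ge\sqrt{n'-1}-\mathrm w(\mathcal T),\qquad
\mathbb E\min_{\|y\|=1}\|G^Ty\|_1\ge N\sqrt{2/\pi}-\sqrt{Nn'} .
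$$

**F4** (Kearns–Saul inequality; see Berend and Kontorovich, 2013). If $J$ is Bernoulli with mean $1/q$ and $q\ge3$, then for all real $z$,

$$
\mathbb Ee^{z(J-1/q)}\le\exp\frac{(1-2/q)z^2}{4\ln(q-1)}\le\exp\frac{z^2}{2\ln q}.
$$

We also need a property of the residuals $r_\lambda=Y_t-X_tb_\lambda$. The vector $2X_t^Tr_\lambda/(n_t\lambda)$ is a subgradient of $\|\cdot\|_1$ at $b_\lambda$. Monotonicity of subgradients gives, for $\lambda,\lambda'>0$,

$$
\Big(\frac1\lambda+\frac1{\lambda'}\Big)r_\lambda^Tr_{\lambda'}\ge\frac{\|r_\lambda\|^2}{\lambda}+\frac{\|r_{\lambda'}\|^2}{\lambda'} .
$$

Hence $r_\lambda^Tr_{\lambda'}\ge\min\{\|r_\lambda\|^2,\|r_{\lambda'}\|^2\}$. Cauchy–Schwarz also gives $(\|r_\lambda\|/\lambda-\|r_{\lambda'}\|/\lambda')(\|r_\lambda\|-\|r_{\lambda'}\|)\le0$. It follows that

$$
\|r_\lambda-r_{\lambda'}\|^2\le\big|\|r_\lambda\|^2-\|r_{\lambda'}\|^2\big|,\qquad
\|r_{\lambda'}\|\le\frac{\lambda'}{\lambda}\|r_\lambda\|\quad(\lambda'\ge\lambda). \tag{3}
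$$

### Proof of Theorem 1

Condition on the training set. The vector $(\Sigma^{-1/2}x,u)$ is isotropic and sub-Gaussian. Its inner product with $d_\lambda=(\Sigma^{1/2}(\beta-b_\lambda),1)$ is $y-x^Tb_\lambda$, and $\|d_\lambda\|^2=\mathcal R(b_\lambda)$. By F1, it suffices to show that $\mathcal T=\{d_\lambda/\|d_\lambda\|\}$ has width at most $C\sqrt h$.

Put $m=\min\{p,n_t\}$. The set $\mathcal T$ lies in a union of $\binom pm$ subspaces of dimension at most $m+2$. By F2,

$$
\mathrm w(\mathcal T)\le\sqrt{m+2}+\sqrt{2\ln\tbinom pm}.
$$

This settles the case $p>cn_t$.

Now let $p\le cn_t$ with $c$ small. Apply F1 to the training set and the whole unit sphere. With probability at least $1-2e^{-cn_t}$, we have $\|Y_t\|^2\le4n_t$, and $\|X_tb\|^2\ge n_t\|b\|_\Sigma^2/2$ for all $b$.

On this event, $\tau(\lambda)=2\|r_\lambda\|^2/n_t$ lies in $[0,8]$, and (3) gives

$$
\|d_\lambda-d_{\lambda'}\|^2\le|\tau(\lambda)-\tau(\lambda')|.
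$$

Normalization does not increase distances between vectors of norm at least one. By Sudakov–Fernique, $\mathrm w(\mathcal T)$ is at most the expected maximum of Brownian motion on $[0,8]$, which is less than 3. ∎

### Proof of Lemma 1

Choose $M_k,M_{k-1},\dots,M_1$ in this order, with $M_\ell>n^2\prod_{i>\ell}M_i^q$. Define

$$
\theta_a=\prod_{\ell=1}^kM_\ell^{a_\ell},\qquad x_\ell=|\theta|\prod_{i\le\ell}M_i^{-a_i}.
$$

The triples $(a,s,\theta)$ allowed in the lemma form a compact set $\mathcal C$. On $\mathcal C$ we have $x_{\ell-1}\in I_{\ell,a_\ell}$, where

$$
I_{\ell,j}=M_\ell^j\Big[\,1/n,\ n\prod_{i>\ell}M_i^q\Big].
$$

For fixed $\ell$, these intervals are disjoint and increasing in $j$.

We construct the columns one stage $\ell$ at a time. Alongside them we construct continuous functions $w_\ell=(w_{\ell1},w_{\ell2})$ on $\mathcal C$ and constants $\alpha_{\ell1},\alpha_{\ell2}$ such that

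$$
s_{\ell m}w_{\ell m}>0,\qquad x_\ell=\alpha_{\ell1}s_{\ell1}w_{\ell1}+\alpha_{\ell2}s_{\ell2}w_{\ell2}. \tag{4}
$$

Start with $w_0=(\theta,\theta)$ and $\alpha_0=(1,0)$. Suppose (4) holds at stage $\ell-1$.

Pick a point $c_i$ in the gap between $I_{\ell,i}$ and $I_{\ell,i+1}$, and set

$$
F_{1j}(x)=B\sum_{i<j}(x-c_i),\qquad F_{2j}(x)=F_{1j}(x)+M_\ell^{-j}x .
$$

For $B$ large and each $m$, the function $F_{mj}$ is strictly the largest of $F_{m1},\dots,F_{mq}$ throughout $I_{\ell,j}$. Next define affine functions of $y\in\mathbb R^2$ by

$$
H_{mj\sigma}(y)=B'(\sigma_1y_1+\sigma_2y_2)+F_{mj}(\alpha_{\ell-1,1}\sigma_1y_1+\alpha_{\ell-1,2}\sigma_2y_2).
$$

On $\mathcal C$, the entries of $w_{\ell-1}$ are bounded and bounded away from zero. So for $B'$ large, $H_{mj\sigma}(w_{\ell-1})$ has the unique maximizer $(j,\sigma)=(a_\ell,s_{\ell-1})$. Call the maximum $H_m^*$. Then

$$
H_2^*-H_1^*=M_\ell^{-a_\ell}x_{\ell-1}=x_\ell .
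$$

For a small $\kappa_\ell>0$, define column $(\ell,m,j,\sigma)$ of $A$, and the same entry of $\phi$, by requiring that this entry of $A^Tw+\theta\phi$ be the linear form

$$
z_{\ell mj\sigma}=\frac{w_{\ell m}+\kappa_\ell\{H_{mj\sigma}(w_{\ell-1})-F_{mj}(0)\}}{1-\kappa_\ell F_{mj}(0)} .
$$

Only stage 1 contributes to $\phi$, through $w_0=(\theta,\theta)$. Now set $w_{\ell m}=s_{\ell m}(1-\kappa_\ell H_m^*)$. The term in braces is odd in $\sigma$, so

$$
s_{\ell m}z_{\ell mj\sigma}=1-\kappa_\ell\,\frac{H_m^*-H_{m,j,s_{\ell m}\sigma}(w_{\ell-1})}{1-\kappa_\ell F_{mj}(0)} .
$$

For small $\kappa_\ell$, this lies in $(0,1]$ throughout $\mathcal C$. It equals one exactly when $j=a_\ell$ and $\sigma=s_{\ell m}s_{\ell-1}$. Also, (4) holds at stage $\ell$ with $\alpha_\ell=(1/\kappa_\ell,-1/\kappa_\ell)$.

As $\kappa_\ell\to0$, the new columns converge to the corresponding columns of $A_0$. We may therefore make each stage contribute at most $\kappa/k$ to $\|A-A_0\|$. ∎

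### Two Gaussian lemmas

**Lemma 2.** *Let $k\le n$, and let $U_1,\dots,U_k\in\mathbb R^{8\times K}$ satisfy*

$$
\sum_\ell U_\ell^TU_\ell=I,\qquad \sum_\ell\|U_\ell\|_F^4\le B/k .
$$

*For $i\le n'\le n$, let $g_{i\ell j}\sim N(0,I_8)$ be independent, and put $\Phi_i(a)=\sum_\ell U_\ell^Tg_{i\ell a_\ell}$. Let $n^{-1/4}\le\mu\le1/2$, and fix $\tau_i\in\mathbb R^K$ with $\sum_i\|\tau_i\|^2\le\mu^2n$. There is $C_0=C_0(K,B)$ such that, if $k\ln q\ge C_0n\ln(1/\mu)$, then with probability at least $1-e^{-\mu^4n/2}$,*

$$
\Delta:=\min_{a\in[q]^k}\Big(\sum_i\|\Phi_i(a)-\tau_i\|^2\Big)^{1/2}\le7\mu^2\sqrt{Kn}.
$$

**Proof.** Put $V_a=\exp\{-\sum_i\|\Phi_i(a)-\tau_i\|^2/(2\mu^6)\}$, and let $V$ be the average of $V_a$ over all words. Write $v=1+\mu^6$. Since $\Phi_i(a)\sim N(0,I_K)$,

$$
\mathbb EV=(\mu^6/v)^{Kn'/2}\exp\Big\{-\sum_i\frac{\|\tau_i\|^2}{2v}\Big\}\ge\mu^{5Kn}.
$$

For two words $a,a'$, the cross-covariance of $\Phi_i(a)$ and $\Phi_i(a')$ is $R=\sum_{\ell:a_\ell=a'_\ell}U_\ell^TU_\ell$, and $0\preceq R\preceq I$. Put $\tilde R=R/v$ and $\rho=\operatorname{tr}R$. Gaussian integration gives

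$$
\frac{\mathbb EV_aV_{a'}}{(\mathbb EV)^2}=\det(I-\tilde R^2)^{-n'/2}\exp\Big\{\frac1v\sum_i\tau_i^T\tilde R(I+\tilde R)^{-1}\tau_i\Big\}. \tag{5}
$$

Since $I-\tilde R^2\succeq\mu^7I$, the ratio (5) is always at most $\mu^{-5Kn}$. If $\rho\le1/2$, it is at most

$$
\exp(n\rho^2+n\mu^2\rho)\le\exp(2n\rho^2+n\mu^4).
$$

Draw $a$ and $a'$ independently and uniformly. Then $\rho=\sum_\ell\|U_\ell\|_F^2J_\ell$, where the $J_\ell$ are independent Bernoulli variables with mean $1/q$. For $C_0$ large, $\mathbb E\rho=K/q\le\mu^2\le1/4$. By F4, $\rho-\mathbb E\rho$ is sub-Gaussian with variance proxy

$$
v_0=\frac B{k\ln q}\le\frac{B}{C_0n\ln(1/\mu)} .
$$

Hence, for $C_0$ large,

$$
\mathbb P(\rho>1/2)\le e^{-1/(32v_0)}\le\mu^{5Kn},\qquad
\mathbb Ee^{2n\rho^2}\le\frac{e^{4n\mu^4}}{\sqrt{1-8nv_0}}\le2e^{4n\mu^4}.
$$

Averaging (5) gives $\mathbb EV^2/(\mathbb EV)^2\le3e^{5n\mu^4}$. By Paley–Zygmund, $V\ge\mathbb EV/2$ with probability at least $e^{-5n\mu^4}/12$. On that event,

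$$
\Delta^2\le2\mu^6\{5Kn\ln(1/\mu)+\ln2\}\le4K\mu^4n .
$$

The stacked matrices $U_\ell$ have orthonormal columns, so $\Delta$ is a 1-Lipschitz function of the Gaussian variables. The lower tail in F2 now forces

$$
\mathbb E\Delta\le2\mu^2\sqrt{Kn}+\sqrt{10n\mu^4+2\ln12}\le6\mu^2\sqrt{Kn}.
$$

The upper tail with $z=\mu^2\sqrt n$ completes the proof. ∎

The second lemma collects two standard properties of Gaussian matrices.

**Lemma 3.** *Let $G$ be a standard Gaussian $n'\times N$ matrix, with $n_t/2\le n'\le n_t$ and $N=100n_t$. With probability tending to one as $n_t\to\infty$:*

*(i) the convex hull of the columns of $G$ contains the centred ball of radius $1/5$;*

*(ii) $\|d\|\le40(\|Gd\|+\|d\|_1)/\sqrt{n_t}$ for all $d$.*

**Proof.** By F2 and F3, with probability tending to one, $\|G\mathbf1\|\le0.2N$ and $\|G^Ty\|_1\ge0.6N$ for all unit $y$. The average positive part of the entries of $G^Ty$ is

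$$
\frac{\|G^Ty\|_1+y^TG\mathbf1}{2N}\ge\frac15 .
$$

So the support function of the convex hull is at least $1/5$, which proves (i).

Let $\mathcal T=\{d:\|d\|=1,\ \|d\|_1\le\sqrt{n_t}/40\}$. For unit $d$ we have $g^Td\le4\|d\|_1+\|(|g|-4)_+\|$. Since $\mathbb E(|g_1|-4)_+^2<10^{-4}$, this gives $\mathrm w(\mathcal T)\le0.2\sqrt{n_t}$. By F2 and F3, $\|Gd\|\ge\sqrt{n_t}/3$ on $\mathcal T$ with probability tending to one. This proves (ii) on $\mathcal T$. For other unit vectors it is immediate. ∎

### Proof of Proposition 1

Constants $c,C$ depend only on $K$ and $\eta$. "With high probability" means with probability tending to one as $n_t\to\infty$ for fixed $\gamma$, uniformly in $n$, $p$ and $\beta$.

The fifth mixture component appears in the sample with probability at most $1/n$, so we discard that event. We take $\varsigma=0$ until Step 5. With high probability, $\|Y\|^2\le3n$, and the frequency of each type, in each training set and in the whole sample, is $1+o(1)$ times its probability.

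Call the plain and full rows *generic*. On generic row $i$, write the switch and slack entries as $\omega_ig_i$ and $\omega_i'g_i'$. Both scales lie in $[\gamma,\eta^{-1/2}]$, and their ratio lies in $[1/2,2]$. Let $G$ and $G'$ have rows $g_i^T$ and $g_i'^T$. Let $G_f'$ be the part of $G'$ in training set $f$.

**Step 1: control and clock rows.** On these rows $y_i=u_i$. Let $Z_f$ have rows $(\zeta_i^T,\zeta_{i0})$ for the control rows in training set $f$, and let $u_f$ contain their responses. Put

$$
(\xi^f,\xi_0^f)=(Z_f^TZ_f)^{-1}Z_f^Tu_f,\qquad \Xi=(\xi^1,\dots,\xi^K)\in\mathbb R^{2k\times K}.
$$

We claim that, with high probability,

$$
\Xi^T\Xi\succeq cI,\qquad\|(\xi^f,\xi^f_0)\|\le1/5,\qquad\|\xi^f\|_4^4\le C/k . \tag{6}
$$

Let $\varrho=1/(10K)$, so that $2k/(\eta n_t)\to\varrho^2$. By F2, $\|\eta n_t(Z_f^TZ_f)^{-1}-I\|\le3\varrho$ with high probability.

Given the types and the noise, the matrix with columns $Z_f^Tu_f$ has i.i.d. centred Gaussian rows. The $(f,f')$ covariance is the sum of $u_i^2$ over the control rows shared by the two training sets. By the law of large numbers, the vectors $Z_f^Tu_f/(\eta n_t)$ have Gram matrix $\varrho^2P+o(1)$, with or without their last coordinate. Here $P$ has unit diagonal and, for $K\ge2$, off-diagonal entries $(K-2)/(K-1)$. Thus $P\succeq I/K$.

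The least singular value of $\Xi$ is therefore at least $\varrho/\sqrt K-3\sqrt K\varrho^2-o(1)\ge c$. Also $\|(\xi^f,\xi^f_0)\|\le2\varrho$. The last bound in (6) follows because $\xi^f$ is spherically symmetric.

Put $T_f=\xi_0^f/\nu_0$. Given $Z_f$, it is centred Gaussian with variance between $c\gamma^4n_t$ and $C\gamma^4n_t$. So, with probability at least $1-C\gamma$,

$$
\gamma^3\sqrt{n_t}\le|T_f|\le\gamma\sqrt{n_t}\quad\text{for all }f. \tag{7}
$$

Finally, let $S_f=\sum\chi_iu_i$, summed over the clock rows in training set $f$. With high probability, $1/n\le|S_f|\le n$.

**Step 2: choice of the word.** In fold $f$, use the signs $s_{\ell m}=\operatorname{sign}\xi^f_{\ell m}$ and $s_0=(\operatorname{sign}S_f,\operatorname{sign}S_f)$. Let $v^f(a)$ have entry $\xi_{\ell m}^f/\nu$ at the active coordinate $(\ell,m,a_\ell,s_{\ell m}s_{\ell-1})$, and zero elsewhere.

Let $W_\ell\in\mathbb R^{8\times K}$ have rows indexed by $(m,\sigma)$. Its column $f$ has entry $\xi^f_{\ell m}$ in row $(m,s_{\ell m}s_{\ell-1})$ for $m=1,2$, and zero elsewhere. This matrix does not depend on $a$. Put

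$$
\Gamma=\sum_\ell W_\ell^TW_\ell,\qquad U_\ell=W_\ell\Gamma^{-1/2}.
$$

Cauchy–Schwarz over the four values of $\sigma$ gives $\Gamma\succeq\Xi^T\Xi/4$, and $\operatorname{tr}\Gamma=\|\Xi\|_F^2$. By (6), $cI\preceq\Gamma\preceq CI$ and $\sum_\ell\|U_\ell\|_F^4\le C/k$.

Split $g_i$ into the blocks $g_{i\ell j}\in\mathbb R^8$. In the notation of Lemma 2,

$$
\big(g_i^Tv^f(a)-y_i/\omega_i\big)_{f\le K}=\nu^{-1}\Gamma^{1/2}(\Phi_i(a)-\tau_i),\qquad
\tau_i=\frac{\nu y_i}{\omega_i}\Gamma^{-1/2}\mathbf1 .
$$

Given the types, $G$ is independent of the $U_\ell$ and the $\tau_i$, because $\beta$ is supported on the signal block. Moreover, $\sum_i\|\tau_i\|^2\le C\gamma^{10}n$.

Lemma 2 applies with $\mu=C\gamma^5$ once $C_1$ is large, since $k\ln q\ge cC_1n\ln(1/\gamma)$. Let $a$ be the minimizing word, with ties broken lexicographically, and put $E_i=\|\Phi_i(a)-\tau_i\|^2$. With high probability, $\sum_iE_i\le C\gamma^{20}n$.

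We also need the share of this sum that falls in a training set. Condition only on the types and on the control and clock rows. Generic rows of one type are then exchangeable, and permuting them does not change $a$. So the expected share of $\sum_iE_i$ in a given training set is at most $2n_t/n$. By Markov's inequality, every such share is at most $2n_t/(\gamma n)$, except with probability $K\gamma$.

The submatrix of $A$ on the active columns is within $\kappa$ of the identity. Hence there is a unique $\bar v^f(a)$ on those coordinates with $\nu A\bar v^f(a)=\xi^f$, and it tends to $v^f(a)$ as $\kappa\to0$. Fix $\kappa$ so small that, with probability at least $1-\gamma$, for all words and folds the two vectors have the same signs and $\|G(\bar v^f-v^f)\|\le1$. This choice does not involve $\beta$.

For the chosen word, put $e_i^f=y_i/\omega_i-g_i^T\bar v^f(a)$. Since $\nu=\gamma^6$, we have shown that

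$$
\sum_{i\ \rm generic}(e_i^f)^2\le C\gamma^8n,\qquad
\sum_{i\ \text{generic, in training set }f}(e_i^f)^2\le C\gamma^7n_t. \tag{8}
$$

**Step 3: a least-squares solution.** Fix $f$. By (7) and (8), for small $\gamma$ the vector $(\omega_ie_i^f/\omega_i')$, taken over generic training rows, has norm at most $|T_f|/5$. By Lemma 3(i), it equals $G_f'd^*$, where $d^*$ is $T_f$ times a probability vector.

Put $b^*=(0,\bar v^f(a),d^*)$. This vector fits every generic training row exactly. On the control training rows it gives the least-squares fit $Z_f(\xi^f,\xi_0^f)$. So $b^*$ is a least-squares solution for the matrix $X^\circ$ of all non-clock training rows.

**Step 4: the Lasso at $\lambda_a$.** Apply Lemma 1 with $\theta=\theta_aS_f$ and the signs of fold $f$. Define

$$
z=\big(0,\ A^Tw+\theta\phi,\ \operatorname{sign}(T_f)\mathbf1\big).
$$

Then $\|z\|_\infty\le1$ and $z^Tb^*=\|b^*\|_1$. Extend $\phi$ by zeros to $\mathbb R^p$. Since $Z_f$ has full column rank, $z=X^{\circ T}\pi+\theta\phi$ for some $\pi$ supported on the control rows.

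Let $Q$ be $n_t/2$ times the objective (1) at $\lambda_a$. Up to a constant,

$$
Q(b)=\frac12\|X^\circ(b-b^*)\|^2+\frac\delta{\theta_a}\big(\|b\|_1-\theta\phi^Tb\big)+\frac{\delta^2}2(\phi^Tb)^2\sum\chi_i^2 ,
$$

where the sum is over clock training rows. Consider any $b$ with $Q(b)\le Q(b^*)+\delta^2$. Substitute $\theta\phi=z-X^{\circ T}\pi$, drop the last term of $Q(b)$, and complete the square. This gives

$$
\frac12\Big\|X^\circ(b-b^*)+\frac\delta{\theta_a}\pi\Big\|^2+\frac\delta{\theta_a}\sum_j(|b_j|-z_jb_j)=O(\delta^2).
$$

In this step, $O(\cdot)$ refers to $\delta\to0$ with the types and Gaussian draws held fixed. The implied constants can be maximized over the finitely many words, and then do not depend on $\beta$.

All terms on the left are non-negative. Therefore

$$
X^\circ(b-b^*)=O(\delta),\qquad\sum_j(|b_j|-z_jb_j)=O(\delta). \tag{9}
$$

Write $b=(b^0,v,d)$ for the three blocks. By the second relation in (9), $b^0$ and the inactive entries of $v$ are $O(\delta)$, since $|z_j|<1$ there. The same relation gives $\|d\|_1=\operatorname{sign}(T_f)\mathbf1^Td+O(\delta)$.

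On the control rows, the first relation in (9) gives $\nu Av=\xi^f+O(\delta)$ and $\mathbf1^Td=T_f+O(\delta)$. Hence

$$
v=\bar v^f(a)+O(\delta),\qquad\|d\|_1=|T_f|+O(\delta).
$$

On the generic training rows it then gives $G_f'd=G_f'd^*+O(\delta)$. Lemma 3(ii) and (7) yield $\|d\|\le48\gamma+O(\delta)$.

We can now bound the residual of $b$ on the whole sample, up to $O(\delta)$.

- On generic rows it is $\omega_ie_i^f-\omega_i'g_i'^Td$. With high probability $\|G'\|\le12\sqrt n$, so by (8) its squared norm is at most $C\gamma^2n$.
- On control rows it is $u_i-\zeta_i^T\xi^f-\zeta_{i0}\xi_0^f$. By F2 and (6), its norm is at most $(1.1+2/5)\sqrt{\eta n}$ with high probability.
- On clock rows it is $u_i$, with squared norm at most $2\eta n$ with high probability.

For small $\gamma$, the total is at most $6\eta n+O(\delta)$. Fix $\delta$ so small that, outside a further event of probability $\gamma$, every such $b$ in every fold satisfies $\|Y-Xb\|^2\le7\eta n$.

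**Step 5: the added noise.** Now let $0<\varsigma\le1$, with the responses generated from the perturbed regressors. Comparison with $b=0$ shows that $\|b^f_{\lambda_a}\|_1\le\|Y\|^2/(n_t\lambda_a)$. For fixed draws this is bounded uniformly in $\varsigma$, $\beta$ and $a$. So is $\|b^*\|_1=\|\bar v^f(a)\|_1+|T_f|$.

As $\varsigma\to0$, the perturbed objective and residuals converge to the unperturbed ones, uniformly on bounded sets and in $\beta$. For small $\varsigma$, outside another event of probability $\gamma$, we therefore have $Q(b^f_{\lambda_a})\le Q(b^*)+\delta^2$, and the residual sum of squares changes by at most $\eta n$. Step 4 now proves (a).

**Step 6: the sparse norm.** The matrix $(G,G')$ has at most $n$ rows and $2qn_t$ columns. It has at most $(eq)^{2n_t}$ submatrices with $2n_t$ columns, and $n_t\ln(eq)\le Cn\ln(1/\gamma)$. By F2 and a union bound, with high probability all of them have norm at most $C\sqrt{n\ln(1/\gamma)}$.

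The plain rows are rows of $\gamma(0,G,G')$, plus the added noise. For small $\varsigma$, the matrix of added noise has norm at most $\gamma$ with probability at least $1-\gamma$. Since $\beta$ vanishes on the switch and slack blocks, (b) follows. ∎

### Proof of Theorem 2

We first record a consequence of Proposition 1(b). Let $\mathcal I$ be a fixed set of at least $\varepsilon n/2$ observations. With high probability, the noise on its plain rows has squared norm at least $|\mathcal I|/2$.

Suppose that $b$ has at most $2n_t$ non-zero entries and mean squared error at most $1/8$ on $\mathcal I$. The triangle inequality gives $\|X_{\rm plain}(b-\beta)\|\ge\sqrt{|\mathcal I|/8}$. Hence, for small $\gamma$,

$$
\|b-\beta\|\ge\frac{c\sqrt\varepsilon}{\gamma\sqrt{\ln(1/\gamma)}}\ge\frac1\varepsilon. \tag{10}
$$

Now take $K=1$ and $\eta=\varepsilon^2/16$. Fix $\gamma$ so small that (10) holds, $2\gamma^2\le\varepsilon$, and the failure probability in Proposition 1 is at most $\varepsilon/2$.

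Then $\ln(4q)\le C_2(1+n_s/n_t)$ for some $C_2=C_2(\varepsilon)$. If the constant $C$ of the theorem is large, its hypotheses imply $p\ge4qn_t$, so the construction applies. Take $\Lambda=\{\lambda_a\}$, for which $\ln|\Lambda|\le k\ln q\le Cn_s$.

Since $n_s\ge\varepsilon n/2$, Proposition 1(a) gives $\mathcal R_s(b_{\lambda_a})\le8\eta n/n_s\le\varepsilon$. The second assertion is (10) applied to the test set. ∎

### Proof of Corollary 1

Take $z=3$ in Theorem 1. If $n_s$ exceeds a large multiple of $h$, the right side of (2) is at most $1/6$. Then $\mathcal R(b_{\hat\lambda})\le(7/5)^2\min_\lambda\mathcal R(b_\lambda)$, which gives both upper bounds.

For the lower bound, use Theorem 2 with $\varepsilon=1/10$, $\beta=0$ and the largest allowed $n_s$. Its range of test sizes is non-empty when $p/n_t$ is large. Here $\min_\lambda\mathcal R(b_\lambda)=1$, whereas $\mathcal R(b_{\hat\lambda})>50$ with probability at least $9/10$. ∎

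### Proof of Theorem 3

Take $\eta=\varepsilon/(8K)$ and fix $\gamma$ small, as in the proof of Theorem 2. Since $n\le2n_t$, the number $q$ is bounded in terms of $K$ and $\varepsilon$. So the construction applies for $p\ge Cn$, and $\Sigma\preceq CI$. Proposition 1(a) gives $\mathrm{CV}(\lambda_a)\le8K\eta=\varepsilon$.

Suppose $\mathrm{CV}(\lambda)\le1/(32K)$. Each fold has test error at most $K\,\mathrm{CV}(\lambda)\le1/8$. Thus (10) gives $\|b_\lambda^f-\beta\|\ge1/\varepsilon$.

For the remaining assertions we use the two-point inequality for Lasso, as Chetverikov et al. (2021) do. Let $\lambda>0$; the residual bounds below extend to $\lambda=0$ by continuity. Let $\mathrm{RSS}_f$ and $\mathrm{RSS}_{-f}$ be the residual sums of squares inside and outside fold $f$. Let $\tilde b$ minimize $\|Y-Xb\|^2+n_t\lambda\|b\|_1$. Optimality of $b^f_\lambda$ gives

$$
\mathrm{RSS}_{-f}(\tilde b)+n_t\lambda\|\tilde b\|_1\ge \mathrm{RSS}_{-f}(b_\lambda^f)+n_t\lambda\|b^f_\lambda\|_1+\|X_{-f}(\tilde b-b_\lambda^f)\|^2 .
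$$

Combining this with the optimality of $\tilde b$,

$$
\mathrm{RSS}_f(\tilde b)+\|X_{-f}(\tilde b-b^f_\lambda)\|^2\le \mathrm{RSS}_f(b^f_\lambda). \tag{11}
$$

Summing over folds gives $\|Y-X\tilde b\|^2\le n\,\mathrm{CV}(\lambda)$. The refitted estimator has penalty $n\lambda\le2n_t\lambda$ on this scale. By (3),

$$
\|Y-Xb_\lambda^{\rm all}\|^2\le4n\,\mathrm{CV}(\lambda)\le n/8 .
$$

It has at most $n\le2n_t$ non-zero entries. So (10), applied to the whole sample, gives $\|b^{\rm all}_\lambda-\beta\|\ge1/\varepsilon$.

Finally, (11) and the triangle inequality give $\mathrm{RSS}_{-f}(b^f_\lambda)\le4n\,\mathrm{CV}(\lambda)$. The training error is therefore at most $8\,\mathrm{CV}(\lambda)$. With high probability, the sample variance of the response is at least $1/2$ in every training and test set. Hence

$$
GR_f^2(\lambda)\ge\big(1-2K\,\mathrm{CV}(\lambda)\big)\big(1-16\,\mathrm{CV}(\lambda)\big)\ge1-10K\,\mathrm{CV}(\lambda).\qquad∎
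$$
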